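# Wide Hypercomplex Networks Have No Spurious Local Minima Exactly When the Algebra Has Complex Corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu showed that complex weights remove the spurious local minima of shallow quadratic networks. We ask which other number systems do this, and answer the question for every finite-dimensional associative real algebra. Either a width linear in the number of samples removes all spurious local minima, or a single dataset has them at every width. An explicit algebraic condition decides between the two cases, independently of the depth and of the meromorphic activation. The quaternions fail it. We also determine how to repair them: over the real numbers, complex numbers, quaternions and octonions, a smooth activation frees wide shallow networks of spurious local minima if and only if it is harmonic.

## 1 Introduction

Real-valued neural networks can have spurious local minima however wide they are [5]. Liu [8] found that changing the number system can succeed where width does not. Over $\mathbb C$, a shallow quadratic network with nonzero output weights and at least as many hidden nodes as input coordinates has only global minima. Networks are also built over quaternions, Clifford algebras and general real algebras [3, 12, 14]. One might expect their extra imaginary directions to help at least as much as the single one in $\mathbb C$.

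They often do not. Our main result says exactly when they do:

> *Width removes all spurious local minima of networks over an associative algebra $A$ if and only if the unit of $A$ is a sum of orthogonal idempotents $e$ whose corners $eAe$ are complex algebras.*

Three features of this answer stand out.

- The quaternions fail, although they contain $\mathbb C$. Three samples give a spurious local minimum at every width.
- Commutativity and division are irrelevant. Complex matrices pass and dual numbers fail. Even complex scalars are not needed, since an eight-dimensional algebra with center $\mathbb R$ passes.
- The answer is the same at every depth, and for the square, *tanh*, *sigmoid* and *exp*.

We then let the activation be an arbitrary smooth map on one of the four normed division algebras. For shallow networks the deciding property is harmonicity. The proof rests on an open mapping theorem for sums of harmonic maps. Finally, we return to Liu's quadratic model, where we obtain widths that do not depend on the sample size and a second classification for real inputs.

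The positive results hold for all datasets of the stated kind. The negative results exhibit particular datasets and make no claim about typical ones. We have not optimized the constants in the widths.

### 1.1 Related Work

The closest work is [8]. It treats $A=\mathbb C$, one hidden layer and the square, and conjectures extensions to deeper networks and other analytic activations. The case $A=\mathbb C$ of our first theorem gives these extensions for wide networks. Earlier, Andoni et al. [1] showed that random complex perturbations escape local minima under suitable conditions, and Nitta [10] studied the critical points that complex networks inherit from smaller ones. Universal approximation has been studied for complex activations [16] and over general algebras [14]. We know of no earlier classification of algebras by their loss landscapes.

Over $\mathbb R$, spurious local minima for smooth activations were constructed by Yun et al. [18], and at arbitrary width and depth by Ding, Li and Sun [5]. Our counterexamples follow the pattern of [5], in which the first-layer weights vanish and the residual makes the second-order term definite. The new task is to decide which algebras admit such a residual.

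Our positive proof moves a local minimum to a nearby point where the features span as much as possible. This plan goes back to Yu and Chen [17]. It cannot work over $\mathbb R$, where their conclusion was refuted in [5]. We show that complex corners allow the move to be made without changing any output. The span of the features also governs spurious valleys [15], and openness of a parametrization is a known route to benign landscapes [7, 11]. The perturbation in Theorem 6(b) is adapted from [13, 8].

## 2 Preliminaries

### 2.1 Notations

Throughout, $A$ is a real algebra with unit, of finite dimension $m\ge1$, carrying a Euclidean norm. It is associative except in Theorem 5 and Lemma 7, which concern Cayley–Dickson algebras with their standard norms and bases $\mathbf i_0=1,\mathbf i_1,\dots,\mathbf i_{m-1}$. We write $\mathbb H$ for the quaternions, $\mathbb O$ for the octonions and $M_q(\cdot)$ for $q\times q$ matrices. Functionals are real-linear and real-valued. Ideals are two-sided.

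### 2.2 Real algebras

We use the following standard facts [6]. The radical $\operatorname{rad}A$ is nilpotent, and $A/\operatorname{rad}A$ is a product of algebras $M_q(\mathbb D)$ with $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$. The unit is a sum of orthogonal primitive idempotents, and the image of each lies in exactly one of these factors. For $B=M_q(\mathbb R)$ or $M_q(\mathbb H)$, the algebra $B\otimes_{\mathbb R}B^{\rm op}$ is simple.

**Definition 1.** The algebra $A$ *has complex corners* if $1=e_1+\dots+e_s$ for orthogonal idempotents $e_c$ such that each $e_cAe_c$ has a central element $J_c$ with $J_c^2=-e_c$.

The case $s=1$ says that $A$ is an algebra over $\mathbb C$.

### 2.3 Activations on an algebra

A *scalar activation* is a non-affine meromorphic function $\psi$ on $\mathbb C$ that is finite and real on $\mathbb R$. It acts on $A$ by the holomorphic functional calculus,
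$$\psi(z)=\frac1{2\pi\mathrm i}\oint\psi(t)R_t(z)\,dt\in A,\qquad R_t(z)=(t-z)^{-1}\in A\otimes\mathbb C .$$
The contour encloses the spectrum of $z$ and no pole. This defines a real-analytic map on the open set of $z$ whose spectrum contains no pole. For entire $\psi$ it is the usual power series. We need three properties.

First, the resolvent identity gives
$$\psi(z+\xi)-\psi(z)=\frac1{2\pi\mathrm i}\oint\psi(t)\,R_t(z+\xi)\,\xi\,R_t(z)\,dt. \tag{1}$$

Second, the Taylor term of degree $N$ of $\xi\mapsto\psi(z+\xi)$ is a finite sum of *words* $a_0\xi a_1\cdots\xi a_N$ with all $a_j\in A$. To see this, use the Neumann series, expand each $R_t(z)$ in a basis of $A$, and take real parts. At a real point $z$, the term is $\psi^{(N)}(z)\xi^N/N!$.

Third, write $\psi=\psi_1/\psi_2$, where $\psi_1,\psi_2$ are entire with real coefficients and $\psi_2$ vanishes only at the poles. By Cramer's rule, $\psi(z)$ is a real-analytic map on all of $A$ divided by the determinant of multiplication by $\psi_2(z)$. This gives an *identity principle*. A finite sum $\sum_i\lambda_i(\psi(z_i(w)))$, with functionals $\lambda_i$ and linear maps $z_i$, vanishes on its whole domain if it vanishes on a nonempty open subset.

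## 3 Main Results

**Definition 2.** A dataset consists of pairs $(x_i,y_i)\in A^d\times A$ for $i=1,\dots,n$. A network with $L$ hidden layers of widths $k_1,\dots,k_L$ computes
$$h^0=x,\qquad h^l=\psi(W^lh^{l-1}+b^l),\qquad f_\theta(x)=\sum_jv_jh^L_j .$$
All entries of $\theta=(W^1,b^1,\dots,W^L,b^L,v)$ lie in $A$, and $\psi$ acts entrywise. The output vector and the loss are
$$F(\theta)=(f_\theta(x_i))_{i\le n},\qquad \mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n\|y_i-f_\theta(x_i)\|^2,$$
on the open set where they are defined. A local minimum is *spurious* if it is not global. When $L=1$ we write $k=k_1$.

**Theorem 3.** *Let $A$ be associative, let $\psi$ be a scalar activation, and let $L\ge1$.*

*(a) Suppose $A$ has complex corners $e_1,\dots,e_s$. If all widths are at least $(s+1)mn$, then no dataset of size $n$ has a spurious local minimum. The same holds without biases.*

*(b) Suppose $A$ does not have complex corners. Then there is one dataset, with $d=1$, that has a spurious local minimum for every choice of widths. All sufficiently wide networks can fit this dataset exactly.*

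*Proof.* See Appendix B. ∎

For $L=1$, part (b) also holds without biases, since a constant second input coordinate can replace them. The condition is easy to test. Let $\mathrm{Cl}(p,q,r)$ be the Clifford algebra with $p$, $q$ and $r$ generators squaring to $1$, $-1$ and $0$.

**Corollary 4.**

*(i) A commutative or semisimple algebra falls under Theorem 3(a) if and only if it is an algebra over $\mathbb C$.*

*(ii) $\mathrm{Cl}(p,q,r)$ falls under Theorem 3(a) if and only if $r=0$ and $p-q\equiv3\pmod4$.*

*(iii) Embed $\mathbb C$ in $M_2(\mathbb R)$. The algebra $\begin{pmatrix}\mathbb C&M_2(\mathbb R)\\0&\mathbb C\end{pmatrix}$ falls under Theorem 3(a), although its center is $\mathbb R$.*

*Proof.* See Appendix B. ∎

Thus the geometric algebras $\mathrm{Cl}(3,0,0)$ and $\mathrm{Cl}(4,1,0)$ pass, while $\mathrm{Cl}(3,0,1)$ and $\mathrm{Cl}(1,3,0)$ fail.

No scalar activation works over $\mathbb H$. The next theorem identifies the smooth maps that do.

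**Theorem 5.** *Let $A\in\{\mathbb R,\mathbb C,\mathbb H,\mathbb O\}$, let $\psi:A\to A$ be any $C^2$ map, and let $L=1$.*

*(a) If $\Delta\psi\equiv0$ and $k\ge mn$, then no dataset of size $n$ has a spurious local minimum.*

*(b) If $\Delta\psi\not\equiv0$, then one dataset, with $d=1$ and $n=2m+1$, has a spurious local minimum at every width.*

*Proof.* See Appendix C. ∎

Part (b) covers every activation that applies a non-affine $C^2$ function to each real coordinate. Part (a) covers
$$\psi(z)=z^2+\frac{m-2}{m}\|z\|^2,$$
which is zero over $\mathbb R$, Liu's activation over $\mathbb C$, and $z^2+\frac12\|z\|^2$ over $\mathbb H$. Harmonicity has a price in expressivity: over $\mathbb C$, shallow harmonic networks are not universal approximators [16].

In Liu's model the width need not grow with $n$. That model is also exceptional when the inputs are real.

**Theorem 6.** *Let $A$ be associative, let $L=1$, and omit the biases.*

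*(a) Let $\psi(z)=z^2$. If $A$ has complex corners $e_1,\dots,e_s$ and $k>4sm^2d$, then no dataset has a spurious local minimum.*

*(b) Let $\psi(z)=z^2$, and consider inputs in $\mathbb R^d$ and points at which all $v_j$ are invertible. If there is no unital algebra homomorphism $A\to\mathbb R$ and $k>md$, then no such point is a spurious local minimum. If there is such a homomorphism, then one dataset has a spurious local minimum of this kind at every width.*

*(c) Let $\psi$ be a scalar activation other than a quadratic polynomial. If $A$ has a quotient $M_q(\mathbb R)$ or $M_q(\mathbb H)$, then one dataset with real inputs has a spurious local minimum at every width.*

*Proof.* See Appendix D. ∎

So on real inputs, quaternion weights share the benefit of complex weights for the square, but lose it for $z^3$, *tanh* and *sigmoid*.

## 4 Quaternion-Valued Weights Bring Local Minima Back

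A small example shows the mechanism. Consider $f(x)=\sum_{j=1}^kv_j(w_jx)^2$ over a Cayley–Dickson algebra of dimension $m\ge2$. Take the imaginary units $\mathbf i_1,\dots,\mathbf i_{m-1}$ as inputs, each with label $1$. Over $\mathbb H$ this is
$$X=[\,\mathbf i\ \ \mathbf j\ \ \mathbf k\,],\qquad Y=[\,1\ \ 1\ \ 1\,].$$
The single neuron $f(x)=-x^2$ has zero loss.

**Lemma 7.** *At $v=(1,\dots,1)$,*
$$\mathcal L=\frac12+\sum_{j=1}^k\Big[(\operatorname{Re}w_j)^2+\frac{m-3}{m-1}\|\operatorname{Im}w_j\|^2\Big]+O(\|w\|^4).$$
*The point $w=0$, $v=(1,\dots,1)$ is a saddle over $\mathbb C$. For $m\ge4$ it is a spurious local minimum at every width, and it remains one on a neighborhood of the dataset that does not depend on $k$.*

*Proof.* See Appendix E. ∎

An imaginary weight commutes with the imaginary input parallel to it and anticommutes with the $m-2$ orthogonal ones. The first input rewards a step in that direction and the others penalize it. The reward wins only when $m=2$.

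## Appendix A. Supporting Lemmas

For a functional $\ell$ on $A^n$, we abbreviate $\ell((f(x_i))_i)$ to $\ell(f)$.

**Lemma 8.** *Fix the inputs, the depth, a functional $\ell$, and a vector $\bar F$ with $\ell(\bar F)=0$. Suppose that for every choice of widths there is $\bar\theta$ with $F(\bar\theta)=\bar F$ and $\ell\circ F\ge0$ near $\bar\theta$. Suppose also that $\ell\circ F\not\equiv0$ when all widths are one. Then there are labels for which every such $\bar\theta$ is a spurious local minimum, and which all sufficiently wide networks can fit exactly.*

*Proof.* The output vectors of networks of the given depth and arbitrary widths form a linear subspace $\mathcal V\subseteq A^n$, since networks can be scaled and placed side by side. Write $\ell=\langle r,\cdot\rangle$ on $\mathcal V$ with $r\in\mathcal V$. Put $y=\bar F-\tau r$ with $\tau>0$. Then $y\in\mathcal V$, and
$$2n\big(\mathcal L(\theta)-\mathcal L(\bar\theta)\big)=\|F(\theta)-\bar F\|^2+2\tau\,\ell(F(\theta)).$$
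Hence $\bar\theta$ is a local minimum. After changing the sign of $v$ if necessary, some network of width one has $\ell(F)<0$. For large $\tau$ its loss is below $\mathcal L(\bar\theta)$. Padding with zeros realizes it at all widths. ∎

**Lemma 9.** *Suppose $A$ does not have complex corners. Then there are ideals $K\ne A$ and $I'\subset I$ with $KI+IK\subseteq I'$, finitely many elements $\xi_t\in I$, and functionals $\lambda_t$ on $A$ vanishing on $I'$, such that*
$$\beta(a,a')=\sum_t\lambda_t(a\,\xi_t\,a')$$
*induces an inner product on $A/K$. If $A$ has a quotient $A/K\cong M_q(\mathbb R)$ or $M_q(\mathbb H)$, one can take this $K$, with $I=A$ and $I'=K$.*

*Proof.* Suppose first that such a quotient $B=A/K$ exists. The simple algebra $E=B\otimes_{\mathbb R}B^{\rm op}$ acts faithfully on $M=B$ by left and right multiplication. An inner product on $B$ is a functional on $E$, so it extends to $\operatorname{End}_{\mathbb R}(M)$. Every functional on that space has the form $T\mapsto\sum_t\lambda_t(T\xi_t)$. This proves the claim.

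Otherwise all factors of $A/\operatorname{rad}A$ are complex matrix algebras. By hypothesis, there is a primitive idempotent $e$ such that $eAe$ has no central square root of $-e$. Let $B=A/K\cong M_q(\mathbb C)$ be the factor containing its image $\bar e$, and let $\iota$ be the central imaginary unit of $B$.

Lift $\iota\bar e$ to $J_0\in eAe$. Then $J_0^2=-(e+\nu)$, where $\nu$ lies in the radical and commutes with $J_0$. The terminating binomial series defines $J=J_0(e+\nu)^{-1/2}$, which lifts $\iota\bar e$ and satisfies $J^2=-e$. It is not central in $eAe$, so $\xi=Ja-aJ\ne0$ for some $a\in eAe$. Direct multiplication gives $J\xi=-\xi J$.

Let $I=A\xi A$, and let $I'$ be maximal among the ideals properly contained in $I$. Then $M=I/I'$ is a simple bimodule generated by the class $\bar\xi$. The radical, being nilpotent, annihilates $M$ on both sides. Since $\xi=e\xi e$ and $Ke,eK\subseteq\operatorname{rad}A$, we get $KM=MK=0$. So $M$ is a module over $E=B\otimes_{\mathbb R}B^{\rm op}$.

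The central element $\gamma=\iota\otimes1+1\otimes\iota$ sends $\bar\xi$ to the class of $J\xi+\xi J=0$. Hence $\gamma M=0$. The quotient $E/\gamma E\cong M_{q^2}(\mathbb C)$ is simple, so it acts faithfully on $M$. The inner product $\beta(a,a')=\operatorname{Re}\operatorname{tr}(a\,a'^*)$ satisfies
$$\beta(\iota a,a')+\beta(a,\iota a')=0,$$
so it is a functional on $E/\gamma E$. Extend it to $\operatorname{End}_{\mathbb R}(M)$ as before. Finally, lift the $\xi_t$ to $I$ and extend the $\lambda_t$ from $I$ to $A$. ∎

**Lemma 10.** *Let $\psi$ be a scalar activation. Let $e$ be an idempotent and $J$ a central element of $eAe$ with $J^2=-e$. For $\zeta\in\mathbb C$ put $[\zeta]=(\operatorname{Re}\zeta)e+(\operatorname{Im}\zeta)J$. For any parameter directions $\omega_1,\dots,\omega_N$, each real coordinate of*
$$\zeta\longmapsto F\Big(\theta+\sum_j[\zeta_j]\omega_j\Big)$$
*is the real part of a holomorphic function near $0\in\mathbb C^N$.*

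*Proof.* Consider the $A$-valued power series in $\operatorname{Re}\zeta,\operatorname{Im}\zeta$ whose part of each positive degree is a finite sum of terms $a[\zeta^\alpha]a'$, with $a,a'\in A$ and $\zeta^\alpha$ a monomial. For every $a\in A$,
$$[\zeta^\alpha]\,a\,[\zeta^{\alpha'}]=[\zeta^\alpha]\,eae\,[\zeta^{\alpha'}]=[\zeta^{\alpha+\alpha'}]\,eae .$$
So this class is closed under sums and products. It is closed under $\psi$, because the Taylor terms of $\psi$ are sums of words. It contains the inputs and the perturbed parameters, hence the Taylor series of all outputs.

A real coordinate of $a[\zeta^\alpha]a'$ is the real part of a complex multiple of $\zeta^\alpha$. The coordinates of $F$ are therefore pluriharmonic near $0$, which is the claim. ∎

**Lemma 11.** *Let $A$ have complex corners $e_1,\dots,e_s$, and let $\psi$ be a scalar activation. Let $w_1,\dots,w_N\in A^p$ be disjoint groups of entries of $\theta$. Suppose that changing these groups changes $F$ only by vectors in a real subspace of dimension at most $D$. For each $j$, let $\Gamma_j$ be a real-analytic function near $w_j$ whose germ at $w_j$ is nonzero.*

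*If $N>sD$, then every neighborhood of $\theta$ contains a point $\theta'$, differing from $\theta$ only in these groups, with $F(\theta')=F(\theta)$ and $\Gamma_j(w_j')\ne0$ for some $j$.*

*Proof.* Write $w_j=(w_j^1,\dots,w_j^s)$ according to $A^p=\bigoplus_ce_cA^p$. Fix small open balls $U_j^c$ around these components. All moves will stay inside them. At the current parameter, call $j$ *$c$-good* if
$$\Gamma_j(w_j^1,\dots,w_j^c,\,\cdot\,)\not\equiv0\quad\text{on }U_j^{c+1}\times\dots\times U_j^s .$$
Every index is $0$-good, and $s$-good means $\Gamma_j(w_j)\ne0$. We proceed in rounds $c=1,\dots,s$, changing only $c$-th components in round $c$.

Suppose $D+1$ indices are $(c-1)$-good but not $c$-good. For each of them, choose $\omega_j\in e_cA^p$ with $w_j^c+\omega_j\in U_j^c$, and a point $z_j$ in the remaining balls, such that
$$\gamma_j(\zeta)=\Gamma_j\big(w_j^1,\dots,w_j^{c-1},\,w_j^c+[\zeta]\omega_j,\,z_j\big)$$
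is nonzero at $\zeta=1$. Here $[\zeta]$ is formed from $e_c$ and $J_c$. The function $\gamma_j$ is real-analytic on a convex open set containing $0$ and $1$, so its zeros are nowhere dense.

Perturb these $D+1$ groups by $[\zeta_j]\omega_j$. By Lemma 10, the change in $F$ has coordinates $\operatorname{Re}H$ for a holomorphic germ $H:(\mathbb C^{D+1},0)\to(\mathbb C^D,0)$. The common zero set of $D$ holomorphic germs in $D+1$ variables has positive dimension at $0$. It therefore contains a nonconstant holomorphic curve $\zeta(t)$ with $\zeta(0)=0$ [4].

Some coordinate $\zeta_j(t)$ is nonconstant, hence an open map. So $\gamma_j(\zeta_j(t))\ne0$ for some arbitrarily small $t$. Moving to that point preserves $F$ and makes $j$ $c$-good. No index ceases to be $(c-1)$-good or $c$-good.

Repeat until at most $D$ indices are $(c-1)$-good but not $c$-good. After round $c$, at least $N-cD$ indices are $c$-good. After round $s$, at least one is $s$-good. ∎

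The last lemma is the open mapping theorem. Its statement is an analogue of the colorful Carathéodory theorem [2], with a sum in place of a convex combination.

**Lemma 12.** *Let $B\subset\mathbb R^p$ be an open ball centered at $0$. Let $\phi_1,\dots,\phi_D$ be harmonic maps from a neighborhood of $\bar B$ to $\mathbb R^D$, with $\phi_j(0)=0$ and with no $\phi_j(B)$ contained in a hyperplane. Then $\phi_1(B)+\dots+\phi_D(B)$ contains a neighborhood of $0$.*

*Proof.* For a unit vector $\lambda$ and an index $j$, put $h=\langle\lambda,\phi_j\rangle$. Its zero set in $B$ has measure zero. By compactness of the unit sphere, there is $\eta>0$ such that, for all $\lambda$ and $j$,
$$\big|\{x\in B:|h(x)|\le2D\eta\}\big|<\frac{|B|}{2D+1}.$$
Let $\Omega$ be the component of $\{x\in B:h(x)>-\eta\}$ containing $0$. The function $(h+\eta)\mathbf 1_\Omega$ is continuous and subharmonic in $B$. If $h\le2D\eta$ throughout $\Omega$, the mean value inequality would give
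$$\eta\le(2D+1)\eta\,|\Omega|/|B|<\eta .$$
So there is a path in $B$ that starts at $0$, satisfies $h>-\eta$ throughout, and ends at a point with $h>2D\eta$.

Let $C$ bound all $\|\phi_j\|$ on $B$. Triangulate $S^{D-1}$ with simplices of diameter less than $\eta/C$. After a barycentric subdivision, the vertices can be colored $1,\dots,D$ so that no simplex repeats a color. For a vertex $a$ of color $j$, let $\gamma_a:[0,1]\to B$ be the path found above for $h=\langle a,\phi_j\rangle$. Let $t_a(\lambda)$ be the barycentric coordinate of $\lambda$ at $a$, and define
$$\Theta_j(\lambda)=\sum_{a\text{ of color }j}\gamma_a\big(\min\{1,Dt_a(\lambda)\}\big).$$
At most one term is nonzero, so $\Theta_j$ is a continuous map into $B$.

For each $\lambda$, some $t_a(\lambda)$ is at least $1/D$, so some path is at its endpoint. Replacing a vertex $a$ with $t_a(\lambda)>0$ by $\lambda$ changes $\langle a,\phi_j\rangle$ by less than $\eta$. Therefore
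$$\Big\langle\lambda,\sum_j\phi_j(\Theta_j(\lambda))\Big\rangle>(2D-1)\eta-2(D-1)\eta=\eta .$$
Define a continuous map on the closed unit ball by $G(\rho\lambda)=\sum_j\phi_j(\rho\,\Theta_j(\lambda))$ for $0\le\rho\le1$. If $\|y\|\le\eta$, the vector field $G-y$ points outward on the sphere. By Brouwer's theorem it has a zero. ∎

## Appendix B. Proof of Theorem 3 and Corollary 4

Steps 1 and 2 prove part (a). Steps 3 to 5 prove part (b).

**Step 1: Saturating one layer.** Regard $A^n$ as a left $A$-module. The *feature* of a neuron or input coordinate is its vector of values on the data. Let $\mathcal V_0$ be generated by the input features. Let $\mathcal V_l$ be generated by all defined vectors $\psi(z)$ with $z\in\mathcal V_{l-1}+A\mathbf 1$. Without biases, omit $A\mathbf 1$ here and $b$ below.

In every network, the features of layer $l$ lie in $\mathcal V_l$, and $F\in\mathcal V_L$. Call layer $l$ *saturated* if its features generate $\mathcal V_l$. Layer $0$ is saturated.

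Suppose layer $l-1$ is saturated, while layer $l$ generates $\mathcal H\subsetneq\mathcal V_l$. At most $\dim_{\mathbb R}\mathcal H\le mn-1$ of its neurons suffice to generate $\mathcal H$. Freeze them. More than $smn$ neurons remain.

Some generator $\psi(z)$ of $\mathcal V_l$ lies outside $\mathcal H$. Choose a functional $\mu$ that vanishes on $\mathcal H$ but not on this generator, and put
$$\Gamma(w,b)=\mu\Big(\psi\Big(\sum_aw_ah_a^{l-1}+b\mathbf 1\Big)\Big).$$
Since layer $l-1$ is saturated, $\Gamma\not\equiv0$. By the identity principle, all its germs are nonzero.

Apply Lemma 11 with $D=mn$ to the incoming weights and biases of the remaining neurons. We obtain an arbitrarily small move that preserves $F$, the earlier layers and the frozen features, and that produces a feature outside $\mathcal H$. The generated module strictly grows. Finitely many such moves saturate layer $l$.

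**Step 2: A local minimum is global.** Let $\theta$ minimize $\mathcal L$ on an open neighborhood $U$. Apply Step 1 to $l=1,\dots,L$ in turn. This gives $\theta'\in U$ with the same loss and a saturated last layer. Then $\theta'$ is also a local minimum. With its hidden layers fixed, the loss is convex in $v$, and $F$ ranges over all of $\mathcal V_L$ as $v$ varies. Hence $\theta'$ and $\theta$ are global minima.

**Step 3: A functional that sees only $A/K$.** Now suppose $A$ does not have complex corners, and take the objects of Lemma 9. For a function $f$ of one input, set
$$\delta f(x,x')=f(x+x')-f(x)-f(x')+f(0),$$
$$\ell(f)=\sum_t\lambda_t\big(2\,\delta f(\xi_t,1)-\delta f(1,1)\,\xi_t\big).$$
The inputs of the dataset are the points $0,1,2,\xi_t,1+\xi_t$ that occur here. We claim that $g(\theta)=\ell(f_\theta)$ depends only on $\theta$ modulo $K$.

Take two parameters that are congruent modulo $K$. By (1), all corresponding pre-activations and activations are congruent modulo $K$. So are their resolvents, modulo $K\otimes\mathbb C$. Since $KI\subseteq I'$, the terms $\delta f(1,1)\xi_t$ agree modulo $I'$.

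Next consider the change in a neuron's value when the input moves from $x\in\{0,1\}$ to $x+\xi_t$. We show by induction that this change lies in $I$ and is the same modulo $I'$ for both parameters. This holds at the input. Affine layers preserve it because $KI\subseteq I'$. The activation preserves it by (1), because $KI+IK\subseteq I'$. So the terms $\delta f(\xi_t,1)$ also agree modulo $I'$, which proves the claim.

**Step 4: The second-order term.** Write $\theta=(u,\eta)$, where $u=W^1\in A^{k_1}$. Then $f_\theta(x)=\Phi_\eta(ux)$ for a real-analytic map $\Phi_\eta$, and
$$\delta f_\theta(x,x')=D^2\Phi_\eta(0)[ux,ux']+O(\|u\|^3).$$
Thus $g(u,\eta)=Q_\eta(u)+O(\|u\|^3)$ locally uniformly in $\eta$, where the quadratic form $Q_\eta$ depends continuously on $\eta$.

Suppose all entries of $\bar\eta$ are real. Expanding $\psi$ at real points, layer by layer, shows that the quadratic term of $\Phi_{\bar\eta}(z)$ is $\frac12\sum H_{jj'}z_jz_{j'}$ for a real symmetric matrix $H$. This matrix is the Hessian at $0$ of the restriction of $\Phi_{\bar\eta}$ to $\mathbb R^{k_1}$. Up to $O(\|u\|^3)$,
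$$2\,\delta f(\xi,1)=\sum_{j,j'}H_{jj'}(u_j\xi u_{j'}+u_ju_{j'}\xi),\qquad \delta f(1,1)\,\xi=\sum_{j,j'}H_{jj'}u_ju_{j'}\xi .$$
Hence
$$Q_{\bar\eta}(u)=\sum_{j,j'}H_{jj'}\,\beta(u_j,u_{j'}).$$

Suppose $H$ is positive definite. By Step 3, we may restrict every entry of a perturbation to a fixed linear complement of $K$. On such $u$ the form $Q_{\bar\eta}$ is positive definite, and so is $Q_\eta$ for nearby $\eta$. It follows that $g\ge0$ near $(0,\bar\eta)$ and that $g\not\equiv0$.

**Step 5: Choosing the base point.** Pick $t_0\in\mathbb R$ with $\psi'(t_0)\psi''(t_0)\ne0$, and put $\rho(t)=\psi(t_0+t)-\psi(t_0)$. Give $W^2$ the constant entries $\varepsilon/k_1$, and give $W^l$ the constant entries $1/k_{l-1}$ for $l\ge3$. Set $v_j=\kappa/k_L$ with $\kappa=\pm1$. Choose the biases so that all pre-activations equal $t_0$ when $u=0$. For real $z$,
$$\Phi_{\bar\eta}(z)=\kappa\psi(t_0)+\kappa\,\varphi\Big(\frac\varepsilon{k_1}\sum_j\rho(z_j)\Big),$$
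where $\varphi$ is the $(L-1)$-fold iterate of $\rho$. When $L=1$, take $\varphi$ to be the identity and $\varepsilon=1$.

Every eigenvalue of $k_1H$ is one of
$$\kappa\varepsilon\varphi'(0)\psi''(t_0),\qquad \kappa\varepsilon\varphi'(0)\psi''(t_0)+\kappa\varepsilon^2\varphi''(0)\psi'(t_0)^2 .$$
Here $\varphi'(0)\ne0$. Both numbers are therefore positive for the right sign $\kappa$ and, if $L\ge2$, a small $\varepsilon>0$. These choices do not depend on the widths. The base network computes the constant $\kappa\psi(t_0)$, on which $\ell$ vanishes. Lemma 8 completes the proof. ∎

**Proof of Corollary 4.** Complex corners pass to quotients. Every nonzero corner of $M_q(\mathbb R)$ or $M_q(\mathbb H)$ has center $\mathbb R$. So an algebra with complex corners has no such quotient, which settles the semisimple case. In the commutative case, $\sum_cJ_c$ is a central square root of $-1$. This proves (i).

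The quotient $B=\mathrm{Cl}(p,q,0)$ is a complex matrix algebra when $p-q\equiv3\pmod4$. Otherwise it is a product of real or quaternionic matrix algebras [9]. It remains to exclude $r\ge1$ in the first case. Passing to a quotient, we may take $r=1$.

Then $A=B\oplus K$, where $K=B\nu$, $\nu$ is the null generator, and $K^2=0$. The central imaginary unit $\iota$ of $B$ is a product of an odd number of generators, so it anticommutes with $K$. Let $e\ne0$ be an idempotent, with image $\bar e\ne0$ in $B$. A central square root of $-e$ in $eAe$ would map to $\pm\iota\bar e$. It would both commute and anticommute with $eKe$, forcing $eKe=0$. But $eKe=\bar eB\hat e\,\nu$, where $\hat e$ is the grade involution of $\bar e$. This space is nonzero because $B$ is simple. This proves (ii).

In (iii), the two diagonal idempotents have corners $\mathbb C$. A central element is $\operatorname{diag}(a,a')$ with $aX=Xa'$ for all $X\in M_2(\mathbb R)$, so $a=a'\in\mathbb R$. ∎

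## Appendix C. Proof of Theorem 5

In these four algebras, left or right multiplication by $w$ is $\|w\|$ times an orthogonal map.

**Step 1: Harmonic activations.** Consider the output vector of one neuron,
$$\phi(v,w,b)=\Big(v\,\psi\Big(\sum_aw_ax_{ia}+b\Big)\Big)_{i\le n}.$$
It is linear in $v$ and harmonic in $b$ and in each $w_a$. Hence it is harmonic on $A^{d+2}$.

Let $\mathcal V$ be the real span of its image, of dimension $D\le mn\le k$. We may assume $D\ge1$. Since $\phi$ is analytic and takes the value $0$, no nonzero functional on $\mathcal V$ is constant on the image of a ball.

Apply Lemma 12 to the increments of $D$ of the neurons. It shows that $F$ maps every neighborhood of $\theta$ onto a neighborhood of $F(\theta)$ in $\mathcal V$. If $\theta$ is a local minimum, then $F(\theta)$ is a local minimum of the convex function $\|y-\cdot\|^2$ on $\mathcal V$. So $\theta$ is global.

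**Step 2: All other activations.** Choose $z_0$ and a functional $\lambda$ with $\lambda(\Delta\psi(z_0))>0$. On the inputs $0,\pm\mathbf i_a$, define
$$\ell(f)=\sum_{a=0}^{m-1}\lambda\big(f(\mathbf i_a)+f(-\mathbf i_a)-2f(0)\big).$$
The vectors $w\mathbf i_a$ are orthogonal and have length $\|w\|$. So as $(w,b)\to(0,z_0)$, Taylor's theorem gives
$$\sum_a\big[\psi(b+w\mathbf i_a)+\psi(b-w\mathbf i_a)-2\psi(b)\big]=\|w\|^2\big(\Delta\psi(z_0)+o(1)\big).$$
Near $v_j=1/k$, $w_j=0$, $b_j=z_0$, it follows that $\ell(f_\theta)\ge0$, with strict inequality when some $w_j\ne0$. The base network computes the constant $\psi(z_0)$ at every width. Lemma 8 applies. ∎

## Appendix D. Proof of Theorem 6

For the positive statements, suppose that $\theta$ is a spurious local minimum, and put
$$\ell_\theta(f)=\sum_i\langle f_\theta(x_i)-y_i,\,f(x_i)\rangle .$$
If $\ell_\theta$ vanished on every neuron $v(w^Tx)^2$, the residual would be orthogonal to all output vectors, and $\theta$ would be global. So for some $v_0\in A$, the real quadratic form $G(w)=\ell_\theta(v_0(w^Tx)^2)$ on $A^d$ is nonzero.

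**Step 1: Part (a).** The form $G$ is nonzero on the vectors supported on some set $P$ of at most two coordinates. Let $\Gamma_j$ be $G(w_j)$, viewed as a function of the entries of $w_j$ in $P$. It is a nonzero polynomial.

Changing these entries changes $f_\theta$ by a sum of functions $x\mapsto a\,x_t\,a'\,x_{t'}$ with $a,a'\in A$ and with $t$ or $t'$ in $P$. Such functions span a space of dimension at most $4m^2d$.

Lemma 11 gives an arbitrarily close $\theta'$ with the same outputs and with $G(w_j')\ne0$ for some $j$. This point is again a local minimum. But the derivative of $\mathcal L$ there, with respect to $v_j$ in the direction $v_0$, is $G(w_j')/n\ne0$. This is a contradiction.

**Step 2: Sums of squares.** Suppose there is no homomorphism $A\to\mathbb R$. We claim that every nonzero functional $\sigma$ on $A$ is negative on some square.

In each factor of $A/\operatorname{rad}A$, the element $-1$ is a sum of squares. This is clear for complex and quaternionic matrices. In $M_q(\mathbb R)$ with $q\ge2$, it follows from
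$$\sum_{a<b}(E_{ab}-E_{ba})^2=-(q-1)\,\mathrm{Id}.$$
So in $A$ we have $\sum_tu_t^2=-1+\nu$ with $\nu$ nilpotent. The binomial series gives a square root of $1-2\nu$. Hence $-1=2\sum_tu_t^2+(1-2\nu)$ is a sum of squares.

If $\sigma$ is nonnegative on squares, it follows that $\sigma(1)=0$. Then $\sigma((1+tu)^2)\ge0$ for all real $t$ forces $\sigma(u)=0$. This proves the claim.

**Step 3: Part (b).** Real inputs commute with the weights. Since $G\ne0$, polarization gives $c\in\mathbb R^d$ such that $\sigma(a)=\ell_\theta(a(c^Tx)^2)$ is a nonzero functional. Each $v_j$ is invertible, so Step 2 provides $u_j\in A$ with $\sigma(v_ju_j^2)<0$.

Since $k>md$, there is a nonzero $\alpha\in\mathbb R^k$ with
$$\sum_j\alpha_jv_j(u_jw_{ja}+w_{ja}u_j)=0\qquad(a=1,\dots,d).$$
Replace $w_j$ by $w_j+t\alpha_ju_jc$. The network changes by exactly $t^2(c^Tx)^2\sum_j\alpha_j^2v_ju_j^2$. The loss changes by
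$$\frac{t^2}n\sum_j\alpha_j^2\,\sigma(v_ju_j^2)+O(t^4),$$
which is negative for small $t\ne0$. This is a contradiction.

Conversely, let $\chi:A\to\mathbb R$ be a homomorphism. Take the single input $x=1$ and the functional
$$\ell(f)=\chi(f(1))=\sum_j\chi(v_j)\chi(w_j)^2 .$$
Lemma 8 applies at $w_j=0$, $v_j=1/k$.

**Step 4: Part (c).** Let $K$ be the kernel of the quotient map. Let $\mathcal Q$ be the span of the quadratic forms $u\mapsto\lambda(D^2\psi(z)[u,u])$, over all $z$ in the domain of $\psi$ and all functionals $\lambda$ vanishing on $K$. Being finite-dimensional, $\mathcal Q$ also contains the derivatives of these forms with respect to $z$.

Choose a real point at which $\psi''\psi'''\ne0$. Evaluating there, and differentiating there in a direction $\xi$, shows that $\mathcal Q$ contains
$$\lambda(u^2)\qquad\text{and}\qquad\lambda(\xi u^2+u\xi u+u^2\xi).$$
The functionals $\lambda(\xi\,\cdot)$ and $\lambda(\cdot\,\xi)$ also vanish on $K$. Hence $\mathcal Q$ contains $\lambda(u\xi u)$. By Lemma 9, some finite sum
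$$Q(u)=\sum_t\lambda_t(D^2\psi(z_t)[u,u]),$$
with all $\lambda_t$ vanishing on $K$, is positive definite on $A/K$.

Let $\bar w\in A^m$ list a basis of $A$, and write $z_t=\bar w^Tc_t$ with $c_t\in\mathbb R^m$. On inputs in $\mathbb R^{m+1}$, define
$$\ell(f)=\sum_t\lambda_t\big(f(c_t,1)+f(c_t,-1)-2f(c_t,0)\big).$$
Consider one neuron with output weight $v$ and input weights $(w,u)\in A^m\times A$. Its value under $\ell$ depends only on the parameters modulo $K$. This value and its derivative in $u$ vanish at $u=0$. At $(v,w)=(1/k,\bar w)$, its quadratic term is $Q(u)/k$.

As in Step 4 of Appendix B, the value is nonnegative near $(1/k,\bar w,0)$ and not identically zero. Place all $k$ neurons at this point and apply Lemma 8. ∎

## Appendix E. Proof of Lemma 7

In a Cayley–Dickson algebra, $z^2=2(\operatorname{Re}z)z-\|z\|^2$ and $w\bar w=\|w\|^2$. Right multiplication by $\mathbf i_a$ permutes the basis up to sign, and $\operatorname{Re}(w\mathbf i_a)$ is the $a$-th coordinate of $\bar w$. Therefore
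$$\sum_{a=0}^{m-1}(w\mathbf i_a)^2=2w\bar w-m\|w\|^2=(2-m)\|w\|^2 .$$
Removing the term $a=0$ and taking real parts gives
$$\operatorname{Re}\sum_{a=1}^{m-1}(w\mathbf i_a)^2=-(m-1)(\operatorname{Re}w)^2-(m-3)\|\operatorname{Im}w\|^2 . \tag{2}$$

For any dataset,
$$\mathcal L=\frac1{2n}\sum_i\|y_i\|^2+\sum_jQ_{v_j}(w_j)+\frac1{2n}\sum_i\|f(x_i)\|^2,\qquad Q_v(w)=-\frac1n\sum_i\langle y_i,v(wx_i)^2\rangle .$$
The last term of $\mathcal L$ is nonnegative and of degree four in $w$. For our dataset, $n=m-1$, and (2) gives the stated expansion. If $m=2$, the form $Q_1$ is indefinite, so the point is a saddle.

If $m\ge4$, the form $Q_1$ is positive definite. Then $Q_v$ is positive definite for all $v$ near $1$ and all nearby datasets, and these neighborhoods do not involve $k$. So the point is a local minimum, with loss near $1/2$. The network $f(x)=-x^2$ has loss near $0$, so this local minimum is spurious. ∎
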